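# A topological criterion for numerically stable coded computation via matrix embeddings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Replacing the scalar coefficients of a real code by matrices is a known way to improve the numerical stability of coded matrix-vector multiplication. We determine exactly when such an embedding can succeed. A recovery problem is described by a compact set $X$ of $d$-dimensional subspaces of $\mathbb R^N$, the possible spans of the completed tasks. We seek one embedding, with no redundant equations, that is uniformly well conditioned on all of $X$. For every sufficiently large block size $\ell$, we prove that it exists if and only if the sum of $\ell$ copies of the tautological bundle over $X$ is trivial. Hence some block size works if and only if the rational Pontryagin classes of that bundle vanish. As an application, for every fixed threshold $\tau$, dimension $D$ and $\varepsilon>0$, we obtain an evaluation code on $\mathbb R^D$ that decodes from any $\tau$ completed tasks, including the partial work of slow nodes. Its condition number is $O(\delta^{-\varepsilon})$ for $\delta$-separated points of the unit cube. These are existence results, and the block sizes and constants are not estimated.

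## I. Introduction

A distributed matrix computation often finishes only when its slowest workers do. Coded computation removes this dependence by assigning linear combinations of the data, so that the master can solve for the result from the first responses [2], [3]. Over the reals, the resulting system must also be well conditioned. Polynomial codes lead to Vandermonde systems, which usually are not [4].

Ramamoorthy and Tang [1] addressed this by evaluating polynomials at rotation and circulant permutation matrices. A small example shows what is gained. Suppose the master holds the two results $\alpha y$ and $\beta y$ only through a mixture $(\alpha\cos\theta+\beta\sin\theta)y$, where $\theta$ is arbitrary. Whatever scalars $\alpha,\beta$ are chosen, some angle destroys $y$. If $\alpha$ and $\beta$ are instead the $2\times2$ identity and a quarter turn, the mixture is a rotation for every $\theta$.

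It is natural to ask how far this idea reaches when the matrices may be large and need not commute. We answer this for every fixed compact family of response patterns. There is an evident topological obstruction, and we show that for large block sizes it is the only one.

Section II formulates the problem, and Section III discusses related work and summarizes the results. Section IV proves the criterion, and Section V applies it to evaluation codes. Section VI gives comparisons and Section VII concludes. Several proofs appear in the Appendix.

## II. Problem Formulation

A master wants $\mathbf A^T\mathbf x$ and splits $\mathbf A$ into $d\ell$ block-columns. An *embedding of block size $\ell$* is a real matrix
$$\Phi=[\Phi_1\ \cdots\ \Phi_N],\qquad \Phi_a\in\mathbb R^{d\ell\times\ell}.$$
A *task* is a vector $u\in\mathbb R^N$. Its worker stores the $\ell$ combinations of block-columns given by $\Phi(u\otimes I_\ell)=\sum_a u_a\Phi_a$ and multiplies them by $\mathbf x$. One task uses a $1/d$ fraction of $\mathbf A$, so at least $d$ tasks are needed.

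Suppose $d$ completed tasks span a subspace $V$ with orthonormal basis $Q_V$. After orthonormalizing the tasks, the master solves a square system with matrix $\Phi_V=\Phi(Q_V\otimes I_\ell)$. Let $X$ be the set of subspaces that can occur. It is a nonempty subset of the Grassmannian $\mathrm{Gr}(d,N)$, where $1\le d<N$. For an ordinary threshold code, $X$ consists of the coordinate subspaces. It is infinite if evaluation points or mixing coefficients vary continuously.

**Definition 1.** The *worst-case condition number* of $\Phi$ is
$$\kappa(\Phi,X)=\sup_{V\in X}\|\Phi\|\,\|\Phi_V^{-1}\|.$$
The embedding is *stable on $X$* if this number is finite.

If the completed tasks are the columns of $U$, then $\Phi(U\otimes I_\ell)$ has condition number at most $\kappa(\Phi,X)\kappa(U)$. Stability on $X$ is equivalent to invertibility of $\Phi_V$ on the closure of $X$, so we take $X$ compact. Distances are measured by $\|P_V-P_{V'}\|$, where $P_V$ is the orthogonal projection onto $V$.

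The *tautological bundle* $\gamma$ over $X$ has fibre $V$ at the point $V$. We write $\gamma^\ell$ for the direct sum of $\ell$ copies. It is trivial when the spaces $V\otimes\mathbb R^\ell$ have bases depending continuously on $V$.

## III. Background, Related Work and Summary of Contributions

For $n$ workers and $s$ stragglers, the embeddings of [1] have optimal threshold and condition number $O(n^{s+5.5})$. Chebyshev codes give $O(n^{2s})$ [5]. Random and convolutional constructions appear in [6], [7]. Universally decodable matrices are used in [8] to exploit the partial work of slow nodes. These works analyze particular constructions.

Two special cases of our question are classical. When $X$ is the set of all lines, a stable embedding is a linear space of nonsingular matrices. The possible block sizes are given by the Radon–Hurwitz construction and Adams' theorem [9].

The second case asks for a continuous $\tau\ell\times\ell$ matrix function whose values at any $\tau\ge2$ distinct points form an invertible matrix. This is called a Haar, or Chebyshev, system. For $\ell=1$, a compact domain must embed in a circle [10], and the same holds for odd $\ell$ [11]. In general it must embed in $\mathbb R^\ell$ [12]; see also [13]. Vector bundles were used to obstruct such maps in [14], and the relevant bundles over configuration spaces were studied in [15]. The necessity half of our criterion is an argument of this familiar kind. The contribution is the converse.

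Our proofs borrow several ideas. Simulating a program by a linear system is in the spirit of Valiant [16]. We use the min-max formula for noncommutative rank [17], [18]. Section V uses Assouad's multiscale colouring [19] and a row-by-row extension resembling that of Lyons and Victoir [20]. The limiting behaviour of subspaces there is modelled on Frenet curves [21].

### A. Summary of contributions

- For every compact $X$ and every sufficiently large $\ell$, a stable embedding exists exactly when $\gamma^\ell$ is trivial (Theorem 1).
- If a rational Pontryagin class of $\gamma$ is nonzero, every embedding of every block size has worst-case condition number at least $1/\delta$ on any $\delta$-dense subset of $X$ (Corollary 1).
- For a fixed threshold, there are evaluation codes in every dimension that use partial work and whose condition number grows as an arbitrarily small power of the inverse separation (Theorem 2).

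## IV. Numerically Stable Embeddings for Compact Families

We use the following standard fact [22].

**Fact 1.** A real vector bundle $\xi$ of constant positive rank over a compact metric space has a trivial multiple $\xi^m$ if and only if its rational Pontryagin classes $p_i$, $i\ge1$, vanish in Čech cohomology.

For the "if" direction, both the bundle and the vanishing are pulled back from a finite complex. There the Chern character shows that $\xi\otimes\mathbb C$ is torsion in reduced K-theory. A stably trivial bundle whose rank exceeds the dimension of the complex is trivial.

**Theorem 1.** Let $X\subset\mathrm{Gr}(d,N)$ be compact.

1. If a stable embedding of block size $\ell$ exists, then $\gamma^\ell$ is trivial.
2. There is $\ell_0=\ell_0(X)$ such that the converse holds for all $\ell\ge\ell_0$.

In particular, a stable embedding of some block size exists if and only if the rational Pontryagin classes of $\gamma$ vanish.

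The difficulty in part 2 is that a trivialization may depend on $V$ in any continuous way, whereas $\Phi$ is one fixed linear map. We first spend copies of $V$ to obtain *multipliers*, which let a fixed linear system imitate operations that depend on $V$. This leaves a residual family, which must also be decoded. We compress $B$ copies of it into dimension $O(B/L^2)$. Decoding the compressed family takes only $O(L^{3/2})$ multipliers per dimension, so for large $L$ we obtain more multipliers than we use.

### A. Reductions

A *family* $Y$ assigns to each $V\in X$, continuously, a subspace $Y_V$ of fixed dimension in a fixed real vector space. It is *decodable* if one linear map sends every $Y_V$ bijectively onto $\mathbb R^{\dim Y}$. A stable embedding of block size $\ell$ exists exactly when $\gamma^\ell$ is decodable.

Write $Y\rightsquigarrow Y'$ if, for every family $Z$, decodability of $Y'\oplus Z$ implies decodability of $Y\oplus Z$. This relation is transitive and respects direct sums.

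**Lemma 1.** (a) If a linear map $T$ has constant rank on the spaces $Y_V$, then $Y\rightsquigarrow(Y\cap\ker T)\oplus TY$.

(b) If $C$ is a constant family, then $Y\rightsquigarrow Y\oplus C\rightsquigarrow Y$.

*Proof.* (a) For $\eta>0$ the map $T_\eta y=(\eta y,Ty)$ is injective. Put $K_V=Y_V\cap\ker T$. Then
$$T_\eta Y_V=\{(u+\eta w,\,Tw):u\in K_V,\ w\in Y_V\cap K_V^\perp\}.$$
By constant rank and compactness, this tends uniformly to $K_V\oplus TY_V$ as $\eta\to0$. A map decoding $K\oplus TY\oplus Z$ therefore decodes $T_\eta Y\oplus Z$ for small $\eta$.

(b) Adding a constant summand preserves decodability. Conversely, if $\Phi$ decodes $Y\oplus C\oplus Z$, compose it with the quotient by $\Phi(C)$. ∎

In particular, $Y\rightsquigarrow TY$ if $T$ is injective on each fibre, and $Y\rightsquigarrow Y\cap\ker T$ if $TY$ is constant.

### B. Multipliers

Let $\omega_V$ be a unit vector spanning $\Lambda^dV$. Let $f_1(V),\dots,f_e(V)$ be the coordinates of $\omega_V\otimes\omega_V$ in $\mathrm{Sym}^2(\Lambda^d\mathbb R^N)$. They define a smooth embedding of the Grassmannian in $\mathbb R^e$. The *multiplier family* is
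$$\mathsf M_V=\bigoplus_{i=1}^e\mathbb R\,(1,f_i(V))\subset(\mathbb R^2)^e.$$
Each of these lines projects bijectively onto its first coordinate, so unused lines can be discarded.

**Lemma 2.** Suppose $y\mapsto M(V)y$ can be computed using constant linear maps and $t$ multiplications of a scalar by one of the $f_i(V)$. If $M(V)$ is injective on $Y_V$ for every $V$, then $Y\oplus\mathsf M^t\rightsquigarrow MY$.

*Proof.* Let $\pi$ be a linear functional. The map $(y,a,b)\mapsto\pi(y)-a$ sends $Y_V\oplus\mathbb R(1,f_i(V))$ onto $\mathbb R$. Its kernel there is
$$\{(y,\ \pi(y),\ f_i(V)\pi(y)):y\in Y_V\}.$$
By Lemma 1, one multiplier thus appends the result of one multiplication to $y$. Do this $t$ times, and then apply the constant linear map that outputs $M(V)y$. ∎

**Lemma 3.** Let $c=eN^{2d-1}$. There is a family $Y$, smooth on the whole Grassmannian and isomorphic as a bundle to $\gamma^c$, such that $\gamma^c\rightsquigarrow\mathsf M\oplus Y$.

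*Proof.* Regard $H=\mathrm{Sym}^2(\Lambda^d\mathbb R^N)$ as a subspace of $(\mathbb R^N)^{\otimes2d}$. Its symmetries permute the $2d$ tensor positions transitively. So if an element of $H$ has its first position in $V$, it has every position in $V$. Hence
$$\bigl(V\otimes(\mathbb R^N)^{\otimes(2d-1)}\bigr)\cap H=\mathbb R\,\omega_V\otimes\omega_V .$$
Apply Lemma 1 with the projection onto $H^\perp$. It splits off this trivial line and leaves a smooth family $Y'$ with $Y'\oplus\mathbb R\cong\gamma^{N^{2d-1}}$.

The tensor $\omega_V\otimes\omega_V$ has trace one, so a constant linear map sends it to $(1,f_i(V))$. Repeat for each $i$ and take $Y=(Y'\oplus\mathbb R)^e$. ∎

### C. Compression

**Lemma 4.** Fix $n\ge3$ and a subspace $Y_0\subset\mathbb R^n$. There is a constant $C$ with the following property. For every integer $L\ge1$ there are an integer $B\ge1$, an orthogonal representation $\rho$ of $SO(n)$ on a space $A$, and a subspace $Z_0\subset A$ such that
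$$\dim A\le CB/L^2,\qquad \|d\rho(\Omega)\|\le CL\|\Omega\|\quad\text{for skew-symmetric }\Omega,$$
and $(UY_0)^B\rightsquigarrow\rho(U)Z_0$ for every continuous $U:X\to SO(n)$.

The proof appears in Appendix A. The exponent $2$ is essential, and it is where we use that the subspaces are real.

### D. Proof of Theorem 1

A stable embedding is itself a trivialization of $\gamma^\ell$. This proves part 1.

For part 2 we may assume that some $\gamma^m$ is trivial. We claim that
$$\gamma^a\rightsquigarrow\mathsf M\quad\text{for some }a\ge1.\tag{1}$$

Taking $m$ copies in Lemma 3 gives $\gamma^{cm}\rightsquigarrow\mathsf M\oplus Y$, where $Y$ is now smooth and trivial over $X$. Approximate a continuous frame by a smooth matrix function, project it onto $Y$, and orthonormalize. This gives a smooth orthonormal frame $F$ near $X$. Put
$$\Omega=\frac\pi2\begin{bmatrix}0&-F^T\\F&0\end{bmatrix},\qquad Y_0=\mathbb R^{\dim Y}\oplus0.$$
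Then $e^{\Omega}Y_0=0\oplus Y$. By Lemma 4, for every $L$,
$$\gamma^{cmB}\rightsquigarrow\mathsf M^B\oplus e^{d\rho(\Omega)}Z_0.\tag{2}$$
The constants below do not depend on $L$.

On $X$, the matrix $\Omega$ agrees with a smooth function of $(f_1,\dots,f_e)\in\mathbb R^e$. By Jackson's theorem [23], polynomials of degree $r$ approximate a smooth function on a cube with error $O(r^{-j})$ for every fixed $j$. Take $r=\lceil L^{1/(2e)}\rceil$ and $j=4e$. We obtain a skew-symmetric polynomial $\widetilde\Omega$ with $O(L^{1/2})$ monomials and $\|\widetilde\Omega-\Omega\|=O(L^{-2})$. The exponential is 1-Lipschitz on skew-symmetric matrices, so
$$\|e^{-d\rho(\widetilde\Omega)}-e^{-d\rho(\Omega)}\|=O(L^{-1}).$$

Since $\|d\rho(\widetilde\Omega)\|=O(L)$, a Taylor polynomial $M$ of degree $O(L)$ approximates $e^{-d\rho(\widetilde\Omega)}$ with error $o(1)$. For large $L$ we thus have $\|Me^{d\rho(\Omega)}-I\|<1$ on $X$. Then $P_{Z_0}M$ maps $e^{d\rho(\Omega)}Z_0$ bijectively onto the constant space $Z_0$.

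Applying $d\rho(\widetilde\Omega)$ to a vector takes $O(L^{1/2}\dim A)$ multiplications by the $f_i$, one for each monomial and coordinate. By Horner's rule, applying $M$ takes
$$O(L^{3/2}\dim A)=O(BL^{-1/2})$$
of them. For large $L$ this is at most $B/2$. Lemma 2 then removes the second summand of (2) and leaves at least one copy of $\mathsf M$. This proves (1).

Let $\mathcal A$ be the set of block sizes of stable embeddings, and let $\mathcal T=\{\ell:\gamma^\ell\text{ is trivial}\}$. Both sets are closed under addition, and $\mathcal A\subset\mathcal T$. By (1), $a\in\mathcal A$.

Let $m\in\mathcal T$. Some continuous matrix function maps each $V^m$ bijectively onto $\mathbb R^{dm}$. By approximation we may take it polynomial in the $f_i$. Lemma 2 and (1) now give $m+ta\in\mathcal A$ for some $t$.

Therefore $\gcd\mathcal A$ divides every element of $\mathcal T$. An additively closed set of positive integers contains all large multiples of its greatest common divisor, so $\mathcal T\setminus\mathcal A$ is finite. This proves part 2, and Fact 1 gives the last assertion. ∎

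**Corollary 1.** Suppose a rational Pontryagin class of $\gamma$ is nonzero. Let $X'\subset X$ be $\delta$-dense, with $0<\delta<1$. Then $\kappa(\Phi,X')\ge1/\delta$ for every embedding $\Phi$ of every block size.

*Proof.* Some $V\otimes\mathbb R^\ell$ with $V\in X$ contains a unit vector of $\ker\Phi$. For some $V'\in X'$, the space $V'\otimes\mathbb R^\ell$ then contains a unit vector within distance $\delta$ of $\ker\Phi$. ∎

**Example 1.** The oriented double cover of $\mathrm{Gr}(2,4)$ is $S^2\times S^2$. There $p_1(\gamma)$ is the square of the Euler class and is nonzero. So no embedding can handle all pairs of independent mixtures of four stored pieces, whatever its block size.

**Example 2.** Let $u(z)$ list the monomials of degree at most $d$ in $z\in[0,1]^D$. Let $X$ consist of the spans of $u(z_1),\dots,u(z_d)$ over all $\delta$-separated sets. Any $d+1$ of the vectors $u(z)$ are independent, so the span determines the set. The bundle is trivial on the finite cover by ordered tuples, and hence its rational Pontryagin classes vanish. Theorem 1 gives a polynomial matrix code that interpolates on all these sets. Its block size may depend on $\delta$.

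## V. Generalized Evaluation Codes

We now remove the dependence on $\delta$ in Example 2, using functions that are only Hölder continuous. We also allow partial work. A worker at $z$ has tasks with encoding matrices $G_0(z),G_1(z),\dots$ and completes them in order. Distances in $\mathbb R^D$ use the maximum norm.

**Theorem 2.** Fix $D\ge1$, $\tau\ge2$ and $0<\varepsilon<1$. There are $\ell$, $C$ and continuous maps $G_0,\dots,G_{\tau-1}:\mathbb R^D\to\mathbb R^{\tau\ell\times\ell}$ with the following property. For any distinct points $z_i$ and positive integers $m_i$ with sum $\tau$, the square matrix
$$H=[\,G_a(z_i):0\le a<m_i\,]$$
is invertible. If the points lie in $[0,1]^D$ and are $\delta$-separated, with $0<\delta\le1$, then $\|H\|\le C$ and $\|H^{-1}\|\le C\delta^{-\varepsilon}$.

We add one block row at a time and apply Theorem 1 once for each row. By restriction to a hyperplane, it suffices to treat odd $D$. Put $\alpha=\varepsilon/(\tau-1)$.

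### A. Models

Let $k\le\tau$ and $\beta=\alpha(k-1)$. A *model of order $k$* is a continuous map $\Gamma$ from $\mathbb R^D$ to lower unitriangular $k\times k$ block matrices, with blocks of size $\ell$, such that $\Gamma(0)=I$ and
$$\|(\Gamma(y)^{-1}\Gamma(z))_{ij}\|\lesssim|y-z|^{\alpha(i-j)}\qquad(i>j).\tag{3}$$
Implied constants may depend on the model, but not on points or scales.

Identify $q=(p,r)$, where $r>0$, with the map $u\mapsto p+ru$. Put
$$\Delta_r=\mathrm{diag}(I,r^\alpha I,\dots,r^\beta I),\qquad \Gamma_q(u)=\Delta_r^{-1}\Gamma(p)^{-1}\Gamma(qu)\Delta_r.$$
Then $(\Gamma_q)_{q'}=\Gamma_{qq'}$, and $\Gamma_q$ satisfies (3) with the same constant. By Arzelà–Ascoli, the locally uniform closure $\mathcal H$ of all the $\Gamma_q$ is a compact metrizable space. It is invariant under these rescalings.

Fix $\Gamma'\in\mathcal H$. Let $E_m(z)$ be the span of the first $m$ block columns of $\Gamma'(z)$, with $E_0(z)=0$. For a multiset $S$ with distinct points $z_i$ and multiplicities $m_i$, put $\mathcal V(S)=\sum_iE_{m_i}(z_i)$.

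Call $\Gamma$ *unisolvent* if, for every $\Gamma'\in\mathcal H$ and every $S$ of size $j\le k$, the top $j$ block rows of these $j$ block columns form an invertible matrix. Assume this from now on. For $|S|\le k$, each $v\in\mathcal V(S)$ is uniquely $\sum_i v_i$ with $v_i\in E_{m_i}(z_i)$. We write $\mu_{S,v}=\sum_iv_i\delta_{z_i}$ for the corresponding vector measure.

Define $\|v\|_q=\|\Delta_r^{-1}\Gamma'(p)^{-1}v\|$. If $r'\lesssim r$ and $|p-p'|\lesssim r$, then (3) gives
$$\|v\|_{(p,r)}\lesssim\|v\|_{(p',r')}\lesssim(r/r')^\beta\|v\|_{(p,r)}.\tag{4}$$

**Lemma 5.** For multisets of a fixed size at most $k$, the space $\mathcal V(S)$ is continuous in $(\Gamma',S)$. Moreover, suppose $S$ lies within distance $r$ of $p$, and let $q=(p,r)$ and $v\in\mathcal V(S)$. The following hold uniformly in $\Gamma'$.

(a) For $0<t\le r$, we can partition $S$ into parts $S_a$ with disjoint supports and diameter at most $t$, such that the components $v_a\in\mathcal V(S_a)$ satisfy
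$$\|v_a\|_{(p_a,t)}\lesssim(r/t)^\beta\|v\|_q\qquad(p_a\in S_a).$$

(b) For every scalar Lipschitz function $\varphi$ and every $z\in S$,
$$\|\mu_{S,v}(\varphi)-\varphi(z)v\|_q\lesssim(\operatorname{diam}S)^{1-\beta}r^\beta\operatorname{Lip}(\varphi)\,\|v\|_q.$$

The proof appears in Appendix B.

### B. Relations among $k+1$ tasks

Now let $k<\tau$, so that $\alpha k<1$. Let $\mathcal S$ be the space of multisets of size $k+1$ with at least two distinct points. A *relation* on $S\in\mathcal S$ is a measure $\sum_iv_i\delta_{z_i}$ with $v_i\in E_{m_i}(z_i)$ and $\sum_iv_i=0$.

By unisolvence, the relations form a space $\xi(\Gamma',S)$ of dimension $\ell$. A nonzero relation has $v_i\notin E_{m_i-1}(z_i)$ for every $i$. In particular, given $\Gamma'$, **a nonzero relation determines $S$**.

A *frame* is a matrix measure whose columns are a basis of $\xi(\Gamma',S)$. Let $\varphi(u)=\max(0,1-|u|)$ and $\varphi_q=\varphi\circ q^{-1}$.

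**Lemma 6.** After replacing $\Gamma$ by $\Gamma\otimes I_m$ for some $m$, there are frames $\mu(\Gamma',S)$ such that
$$\mu(\Gamma',qS)=r^{-\alpha k}\,\Gamma'(p)\Delta_r\;q_*\mu(\Gamma'_q,S).\tag{5}$$
The function $f(\Gamma',S)=\mu(\Gamma',S)(\varphi)$ is continuous on $\mathcal H\times\mathcal S$. With $\sigma=\operatorname{diam}S$, it satisfies
$$\|f(\Gamma',S)\|\lesssim\min(\sigma^{1-\alpha k},\sigma^{-\alpha}).\tag{6}$$

The proof appears in Appendix C.

Let $\mathcal Q$ be the set of pairs $Q=(p_Q,r_Q)$ with $r_Q\in2^{\mathbb Z}$ and $p_Q\in r_Q\mathbb Z^D$. Put
$$N_Q=r_Q^{\alpha k}\Delta_{r_Q}^{-1}\Gamma(p_Q)^{-1},\qquad f_Q(S)=f(\Gamma_Q,Q^{-1}S)=N_Q\,\mu(\Gamma,S)(\varphi_Q).$$
The last equality is (5). Given a colouring $c$ of $\mathcal Q$ with finitely many colours, define
$$F(S)=\sum_{Q}e_{c(Q)}\otimes f_Q(S),\tag{7}$$
where the $e_c$ are standard basis vectors. Boundedly many terms are nonzero at each scale, so (6) shows that the sum converges and is bounded in $S$.

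**Lemma 7.** There is a finite colouring for which every matrix in the closure $\mathcal F$ of $\{F(S):S\in\mathcal S\}$ has rank $\ell$, and the tautological bundle over the compact set of their column spaces is trivial.

The proof appears in Appendix D.

### C. Proof of Theorem 2

The constant $1$ is a unisolvent model of order one. Suppose $\Gamma$ is unisolvent of order $k<\tau$, and apply Lemmas 6 and 7. Define
$$h(z)=\sum_Q(\varphi_Q(z)-\varphi_Q(0))\,e_{c(Q)}\otimes N_Q.$$
Let $t=|y-z|$. At each scale, boundedly many $\varphi_Q$ are nonzero at $y$ or $z$. Summing over dyadic $r$ and using (4) gives
$$\|(h(z)-h(y))v\|\lesssim\Bigl(\sum_{r\le t}r^{\alpha k}(t/r)^\beta+\sum_{r>t}r^{\alpha k}\,\frac tr\Bigr)\|v\|_{(z,t)}\lesssim t^{\alpha k}\|v\|_{(z,t)}.\tag{8}$$
This also proves that the series for $h$ converges. Relations have total mass zero, so $\int h\,d\mu(\Gamma,S)=F(S)$.

By Theorem 1, there are $m$ and $\Phi$ such that $\Phi(F\otimes I_m)$ is invertible for all $F\in\mathcal F$. Tensor $\Gamma$ and its frames with $I_m$, and set
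$$g=\Phi(h\otimes I_m),\qquad \Gamma^+=\begin{bmatrix}\Gamma&0\\g\Gamma&I\end{bmatrix}.$$
The lower left part of $\Gamma^+(y)^{-1}\Gamma^+(z)$ is $(g(z)-g(y))\Gamma(z)$. So (8) shows that $\Gamma^+$ is a model of order $k+1$.

Its rescalings have the same form, with $\Gamma_q$ in place of $\Gamma$ and
$$g_q(u)=r^{-\alpha k}(g(qu)-g(p))\Gamma(p)\Delta_r$$
in place of $g$. By (5),
$$\int g_q\,d\mu(\Gamma_q,S)=\Phi(F(qS)\otimes I_m).$$
The right side lies in a fixed compact set of invertible matrices. Hence $\int g^*\,d\mu(\Gamma^*,S)$ is invertible for every limit $(\Gamma^*,g^*)$ of rescalings and every $S\in\mathcal S$.

A dependence among the $k+1$ block columns indexed by $S$ would be a nonzero relation annihilated by $g^*$, so there is none. For a single point of multiplicity $k+1$, the matrix is unitriangular. Smaller multisets involve only the old rows. Thus $\Gamma^+$ is unisolvent.

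By induction we reach order $\tau$, where $\beta=\varepsilon$. Let $G_0,\dots,G_{\tau-1}$ be the block columns of $\Gamma$. Unisolvence gives invertibility, and (3) bounds $\|H\|$ on the unit cube. Finally, apply Lemma 5(a) with $q=(0,1)$ and $t=\delta/2$. Each part is supported at one point $z_i$, and its coefficient vector satisfies
$$\|\Gamma(z_i)^{-1}v_i\|\le\|v_i\|_{(z_i,t)}\lesssim\delta^{-\varepsilon}\|v\|.$$
This bounds $\|H^{-1}\|$. ∎

## VI. Comparisons

We compare matrix-vector schemes asymptotically. Choose a sequence in $[0,1]$ whose first $n$ points are $1/(2n)$-separated for every $n$, for instance the dyadic rationals ordered by denominator.

*Fixed threshold.* Theorem 2 gives one code, to which workers can be added indefinitely, with condition number $O(n^\varepsilon)$. For the rotation embedding, $\tau$ adjacent workers give condition number $\Omega(n^{\tau-1})$. Indeed, the monic polynomial vanishing at $\tau-1$ of their evaluation points is $O(n^{1-\tau})$ at the last one.

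*Fixed number $s\ge2$ of stragglers.* Apply Theorem 2 with $\tau=s$, and use $K=[G_0(z_1)\ \cdots\ G_0(z_n)]$ as a parity-check matrix. Encode with an orthonormal basis of $\ker K$, so that the storage fraction is $1/(n-s)$. If $E$ is the set of stragglers, a codeword satisfies $c_E=-K_E^{-1}K_{E^c}c_{E^c}$. Since $\|K\|=O(\sqrt n)$, the recovery matrices have condition number $O(n^{1/2+\varepsilon})$.

| Regime | Rotation embedding [1] | From Theorem 2 |
|---|---|---|
| Fixed threshold $\tau$ | $\Omega(n^{\tau-1})$ | $O(n^\varepsilon)$, with partial work |
| Fixed $s\ge2$ | $O(n^{s+5.5})$ | $O(n^{1/2+\varepsilon})$ |

The block sizes and constants in the last column depend on $\varepsilon$ and on $\tau$ or $s$, but not on $n$. They may be enormous, whereas the rotation embedding has block size two. We make no claim of a practical advantage.

## VII. Conclusions and Future Work

For a fixed compact family of response patterns and large block size, the existence of a stable matrix embedding is decided entirely by the tautological bundle. We have not estimated the smallest block size or the best condition number. In particular, the results give no bound when the threshold and the number of stragglers both grow with $n$. It would also be interesting to extend the criterion to matrix-matrix multiplication, where the encoding matrices must have a Kronecker product structure.

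## Appendix

### A. Proof of Lemma 4

We use the following theorem [17], [18]. Let $\mathcal B$ be a linear space of maps between finite-dimensional complex spaces. For some $r\ge1$, and hence for all its multiples, $\mathcal B\otimes\mathbb C^{r\times r}$ contains a map of rank
$$r\cdot\min_K\,(\operatorname{codim}K+\dim\mathcal BK).\tag{9}$$
Here $K$ ranges over subspaces of the domain, and $\mathcal BK$ is the span of its images.

Let $G=SO(n)$, with normalized Haar measure, and put $\nu=\dim G\ge3$. Let $P$ be the projection onto $Y_0$ and $d_0=\dim Y_0$. Denote the irreducible unitary representations by $(\rho_\lambda,R_\lambda)$, with dimensions $d_\lambda$ and characters $\chi_\lambda$.

Say that $\lambda$ has *degree at most $j$* if it occurs in $(\mathbb C^n)^{\otimes i}$ for some $i\le j$. For such $\lambda$ we have $\|d\rho_\lambda(\Omega)\|\le j\|\Omega\|$. Their matrix coefficients span the polynomials of degree at most $j$ on the $\nu$-dimensional variety $G$, so
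$$\sum_{\deg\lambda\le j}d_\lambda^2=O(j^\nu).\tag{10}$$

*Step 1: a concentrated character.* Define $\theta(g)\in[0,\pi]$ by $\cos\theta=\operatorname{tr}(g)/n$. It is comparable to $\|g-I\|_F$. The function
$$J(g)=\left(\frac{\sin(L\theta/2)}{\sin(\theta/2)}\right)^{2\nu}$$
is a polynomial of degree $\nu(L-1)$ in $\operatorname{tr}g$. It satisfies $J\lesssim\min(L,1/\theta)^{2\nu}$ everywhere and $J\gtrsim L^{2\nu}$ for $\theta\le1/L$. Therefore $\int J\gtrsim L^\nu$ and $\int J\theta^2\lesssim L^{\nu-2}$.

Put $\psi=J/\int J$ and $\chi=\psi*\psi\ge0$. Since $\psi$ is a real class function invariant under inversion, its character coefficients are real. Hence $\chi=\sum_\lambda w_\lambda\chi_\lambda$ with $w_\lambda\ge0$, involving only degrees at most $\nu(L-1)$. Moreover,
$$\int\chi(g)\|g-I\|_F^2\,dg\lesssim L^{-2},\qquad \sum_\lambda w_\lambda d_\lambda=\chi(I)=\int\psi^2\gtrsim L^\nu.\tag{11}$$
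The first bound uses $\|gh-I\|_F\le\|g-I\|_F+\|h-I\|_F$. The second follows from Cauchy–Schwarz, because half the mass of $\psi$ lies in a ball of radius $O(1/L)$.

*Step 2: nearly scalar operators.* Decompose $\mathbb C^n\otimes R_\lambda$ orthogonally, using equivariant isometries $\iota_{\lambda\mu a}:R_\mu\to\mathbb C^n\otimes R_\lambda$, where $a$ indexes multiplicities. From now on $\mu$ ranges over degrees at most $\nu L$. Define
$$\Psi_\mu=\sum_{\lambda,a}w_\lambda\,\iota_{\lambda\mu a}^*(P\otimes I)\iota_{\lambda\mu a}\succeq0.$$
Taking the trace of $(P\otimes I)(g\otimes\rho_\lambda(g))$ and summing with weights $w_\lambda$ gives
$$\operatorname{tr}(Pg)\,\chi(g)=\sum_\mu\operatorname{tr}(\Psi_\mu\rho_\mu(g)).$$
By Schur orthogonality,
$$\Psi_\mu-d_0w_\mu I=d_\mu\int(\operatorname{tr}(Pg)-d_0)\,\chi(g)\,\rho_\mu(g)^{-1}dg.$$
Because $g$ and $P$ are real,
$$0\le d_0-\operatorname{tr}(Pg)\le n-\operatorname{tr}g=\tfrac12\|g-I\|_F^2.$$
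So (11) yields $\|\Psi_\mu-d_0w_\mu I\|\lesssim d_\mu L^{-2}$.

Perturb the positive $w_\lambda$ to nearby rationals, keeping this bound and the second bound of (11). Choose rationals $0\le c_\mu^-\le c_\mu^+$ with
$$c_\mu^-I\preceq\Psi_\mu\preceq c_\mu^+I,\qquad c_\mu^+-c_\mu^-\lesssim d_\mu L^{-2}.$$
Multiply all $w_\lambda$ and $c_\mu^\pm$, and hence all $\Psi_\mu$, by a common denominator. Set
$$W=\bigoplus_\lambda R_\lambda\otimes\mathbb C^{w_\lambda},\qquad C^\pm=\bigoplus_\mu R_\mu\otimes\mathbb C^{c_\mu^\pm},\qquad C^+=C^-\oplus A.$$
By (10) and (11), $\dim A\lesssim L^{-2}\dim W$.

*Step 3: equivariant maps of full rank.* Let $\mathcal B^\pm$ consist of the restrictions to $Y_0\otimes_{\mathbb R}W$ of all equivariant maps $\mathbb C^n\otimes W\to C^\pm$. We bound the minimum in (9).

Enlarging $K$ by the action of $\operatorname{End}_G(W)$ does not change $\mathcal B^\pm K$. So we may assume
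$$K=\bigoplus_{w_\lambda>0}K_\lambda\otimes\mathbb C^{w_\lambda},\qquad K_\lambda\subset Y_0\otimes_{\mathbb R}R_\lambda.$$
Let $\Pi_\mu$ be the projection onto $\sum_{\lambda,a}\iota_{\lambda\mu a}^*K_\lambda$. Then $\dim\mathcal B^\pm K=\sum_\mu c_\mu^\pm\operatorname{tr}\Pi_\mu$.

The space $K_\lambda$ lies in the ranges of both projections $P\otimes I$ and $\sum_{\mu,a}\iota_{\lambda\mu a}\Pi_\mu\iota_{\lambda\mu a}^*$. Its dimension is at most the trace of their product. Hence $\dim K\le\sum_\mu\operatorname{tr}(\Pi_\mu\Psi_\mu)$. The whole domain has dimension $\sum_\mu\operatorname{tr}\Psi_\mu$, so
$$\operatorname{codim}K+\dim\mathcal B^\pm K\ge\sum_\mu\bigl[\operatorname{tr}((I-\Pi_\mu)\Psi_\mu)+c_\mu^\pm\operatorname{tr}\Pi_\mu\bigr].$$
For the sign $+$, the right side is at least the dimension of the domain. For the sign $-$, it is at least $\dim C^-$.

After multiplying all multiplicities by a suitable $r$, (9) gives an injective element of $\mathcal B^+$ and a surjective element of $\mathcal B^-$. Both conditions are Zariski open. Therefore one equivariant map
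$$(T_1,T_2):\mathbb C^n\otimes W\to C^-\oplus A$$
is injective on $Y_0\otimes W$ and satisfies $T_1(Y_0\otimes W)=C^-$.

By equivariance, the same holds on $UY_0\otimes W$ for every $U\in G$. Put $Z_0=T_2((Y_0\otimes W)\cap\ker T_1)$ and regard all spaces as real. Lemma 1 gives
$$UY_0\otimes W\rightsquigarrow(UY_0\otimes W)\cap\ker T_1\rightsquigarrow\rho(U)Z_0,$$
where $\rho$ is the representation on $A$. Take $B=\dim_{\mathbb R}W$. ∎

### B. Proof of Lemma 5

We prove continuity by induction on $j=|S|$. Let $(\Gamma_n,S_n)\to(\Gamma',S)$. If $S$ has two distinct points, split it into two nonempty parts with disjoint supports, and split $S_n$ accordingly. The two spaces converge by induction, and their limits are independent. So their sums converge.

Otherwise $S$ is one point $z$ with multiplicity $j$. Terms with $\operatorname{diam}S_n=0$ cause no difficulty. For the others, take $p_n\in S_n$, $r_n=\operatorname{diam}S_n$ and $q_n=(p_n,r_n)$. Along a subsequence, $((\Gamma_n)_{q_n},q_n^{-1}S_n)$ converges to a pair covered by the first case.

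By unisolvence, the spaces of these rescaled pairs are graphs of bounded maps over the first $j$ block coordinates. Applying $\Delta_{r_n}$ makes the norms of these maps $O(r_n^\alpha)$. Applying $\Gamma_n(p_n)$ then gives $\mathcal V(S_n)$, which therefore tends to $E_j(z)$. Every subsequence has such a further subsequence, so continuity follows.

We prove (a) and (b) by induction as well. Let $\sigma=\operatorname{diam}S$. If $\sigma=0$, they follow from (4). If $\sigma>0$, we can split $S=S'+S''$ into nonempty parts at distance at least $\sigma/k$. Take $p'\in S$ and $q'=(p',\sigma)$. After rescaling by $q'$, the model and the two parts range over a compact set on which $\mathcal V(S')\cap\mathcal V(S'')=0$. By continuity and (4), the components of $v$ satisfy
$$\|v'\|_{q'}+\|v''\|_{q'}\lesssim\|v\|_{q'}\lesssim(r/\sigma)^\beta\|v\|_q.\tag{12}$$

For (a), if $\sigma\le t$, use a single part and (4). Otherwise apply the induction hypothesis to $S'$ and $S''$ with $q'$, and then use (12).

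For (b), the induction hypothesis with $q'$, together with the bound $\sigma\operatorname{Lip}(\varphi)$ on the oscillation of $\varphi$ over $S$, gives
$$\|\mu_{S,v}(\varphi)-\varphi(z)v\|_{q'}\lesssim\sigma\operatorname{Lip}(\varphi)\|v\|_{q'}.$$
Now use (4) and (12). ∎

### C. Proof of Lemma 6

*The bundle.* A splitting $S=S'+S''$ into nonempty parts with disjoint supports persists for nearby multisets. The map $\mu\mapsto v=\mu(S')$ identifies $\xi(\Gamma',S)$ with $\mathcal V(S')\cap\mathcal V(S'')$. Its inverse is $v\mapsto\mu_{S',v}-\mu_{S'',v}$. This intersection varies continuously, because the two spaces do and their sum is the whole space.

In such a chart, the integral of any Lipschitz function against $\mu$ is continuous. To see this along a convergent sequence, group the points according to their limits. The components of $v$ converge by Lemma 5. By Lemma 5(b), the function can be replaced by a constant on each group with error $o(1)$. Using cutoff functions shows that the charts are compatible. So $\xi$ is a vector bundle over $\mathcal H\times\mathcal S$.

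*The frames.* Let $\Sigma\subset\mathcal S$ consist of the multisets with mean zero and sum of squared Euclidean norms one. It is the quotient of the sphere $S^{Dk-1}$ by the symmetric group on $k+1$ letters. Since $D$ is odd, a transposition reverses orientation. Hence $\Sigma$ has the rational cohomology of a point.

By the Künneth formula, restriction from $\mathcal H\times\Sigma$ to $\mathcal H\times\{S_0\}$ is an isomorphism in rational cohomology. Choose $S_0$ with distinct points. On this slice, the top block of $v_1$ trivializes $\xi$. By Fact 1, some $\xi^m$ is trivial over $\mathcal H\times\Sigma$.

The bundle $\xi^m$ is the relation bundle of $\Gamma\otimes I_m$. Make this replacement and choose a continuous frame over $\mathcal H\times\Sigma$. Each element of $\mathcal S$ is uniquely and continuously $qS$ with $S\in\Sigma$, so (5) extends the frame to $\mathcal H\times\mathcal S$. The transformations in (5) compose according to the product $qq'$. Hence (5) holds for all $q$ and $S$.

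*The estimate.* We may assume that some $p\in S$ has $|p|\le1$, since otherwise $f=0$. Split $S$ into parts at distance at least $\sigma/k$. By (5) and compactness, each column $v$ of $\mu(S')$ satisfies $\|v\|_{(p,\sigma)}\lesssim\sigma^{-\alpha k}$.

If $\sigma\le1$, apply Lemma 5(b) to both parts. Their masses are $v$ and $-v$, so (4) gives $\|f\|\lesssim\sigma^{1-\alpha k}$.

If $\sigma\ge1$, apply Lemma 5(a) with $t=1$ to both parts. Only pieces meeting the support of $\varphi$ contribute. By Lemma 5(b) and (4), each contributes $O(\sigma^{\beta-\alpha k})=O(\sigma^{-\alpha})$. ∎

### D. Proof of Lemma 7

For an integer $T$, partition $\mathcal H$ into finitely many sets of diameter at most $1/T$. Colour $Q$ by the pair consisting of the set containing $\Gamma_Q$ and
$$c_0(Q)=(\log_2r_Q\bmod T,\ \ p_Q/r_Q\bmod T).$$
Write $F_T$ for (7), and measure it by the sum of the norms of its colour blocks. It is bounded uniformly in $T$ and $S$. We show that every large $T$ works, passing to subsequences freely.

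Call $Q$ *$J$-near* $S$ if $S$ meets the support of $\varphi_Q$ and $2^{-J}\le\operatorname{diam}(S)/r_Q\le2^J$. For fixed $J$ there are boundedly many such $Q$, and for them $Q^{-1}S$ lies in a compact subset of $\mathcal S$. By (6),
$$\sup_S\sum_{Q\text{ not }J\text{-near }S}\|f_Q(S)\|\to0\qquad(J\to\infty).\tag{13}$$

Suppose that $T\to\infty$ and $(\Gamma_{Q_T},Q_T^{-1}S_T)\to(\Gamma^*,S^*)$ in $\mathcal H\times\mathcal S$. Fix $R\in\mathcal Q$ with $r_R\le1$. Then $Q_TR\in\mathcal Q$, and $c_0(Q_TR)$ depends only on $c_0(Q_T)$ and $R$.

Any other element of $\mathcal Q$ with this value of $c_0$ differs from $Q_TR$ in scale by a factor of at least $2^T$, or has the same scale and is at least $T$ lattice steps away. So for each $J$ it is eventually not $J$-near $S_T$. By (13), the sum of the blocks of $F_T(S_T)$ with this value of $c_0$ tends to
$$r_R^{\alpha k}\Delta_{r_R}^{-1}\Gamma^*(p_R)^{-1}\,\mu(\Gamma^*,S^*)(\varphi_R).\tag{14}$$
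The functions $\varphi_R$ with $r_R\le1$ determine any finitely supported measure.

*Full rank.* We claim that $\|F_T(S)a\|\ge b\|a\|$ for some $b>0$, all large $T$, and all $S$ and $a$. Otherwise $\|F_T(S_T)a_T\|\to0$ for unit vectors $a_T\to a$. Choose $Q_T$ to be $1$-near $S_T$. Then (14) gives $\mu(\Gamma^*,S^*)a=0$, which is impossible for a frame.

*Frames of the same space are close.* We claim that for large $T$,
$$F,F'\in\mathcal F,\quad F'=FA\quad\Longrightarrow\quad\|A-I\|\le\tfrac12.\tag{15}$$
Suppose not. The preceding lower bound shows that the offending matrices are bounded. So there are $A_T\to A\ne I$ and $S_T,S_T'$ with
$$\|F_T(S_T')-F_T(S_T)A_T\|\to0.$$

By the lower bound and (13), for some fixed $J$ there is a $Q_T'$ that is $J$-near $S_T'$ with $\|f_{Q_T'}(S_T')\|$ bounded below. The other terms of that colour sum to $o(1)$. So the corresponding block of $F_T(S_T')$ is bounded below, and hence so is that block of $F_T(S_T)$. By (13), some $Q_T$ of the same colour is $J'$-near $S_T$, for a fixed $J'$.

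Since the colours agree, $\Gamma_{Q_T}$ and $\Gamma_{Q_T'}$ have a common limit $\Gamma^*$. Let $S^*$ and $S'^*$ be the limits of $Q_T^{-1}S_T$ and $(Q_T')^{-1}S_T'$. Applying (14) to both sequences gives
$$\mu(\Gamma^*,S'^*)=\mu(\Gamma^*,S^*)A.$$
A nonzero relation determines its multiset, so $S'^*=S^*$. Then $A=I$, a contradiction. This proves (15).

*Triviality.* Fix a large $T$, and let $X$ be the set of column spaces of matrices in $\mathcal F$. Take $V_0\in X$ and $F_0\in\mathcal F$ spanning it. By (15) and compactness of $\mathcal F$, every $V\in X$ near $V_0$ has the following property: for each $F\in\mathcal F$ spanning $V$,
$$P_VF_0=FA\quad\text{with}\quad\|A-I\|<1.$$
This condition on the local frames $P_VF_0$ is preserved by convex combinations, and it implies that the columns form a basis of $V$. A partition of unity therefore gives a continuous frame over all of $X$. ∎
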